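# Edge Conditions Can Change the Fisher Information of an Imperfectly Observed Gibbsian Field

Claude

*Autonomous unpublished manuscript*

**Summary.** Under Simon's high temperature condition, Younes proved that the observed information per site of an imperfectly observed Gibbsian field converges to an explicit series, whatever the edge condition. We show that this condition cannot be replaced by mixing of the field, even by 1-dependence. We construct one-parameter nearest neighbour models on $\mathbf Z^2$, with large finite state spaces, and compare three quantities: the information of the exact likelihood, the Fejér sums of the series, and the information of the likelihood given the true edge condition. At every parameter value, they approximate any prescribed fractions $\alpha_1\le\alpha_2\le\alpha_3$ of the complete information. In one such model the exact maximum likelihood estimator is asymptotically normal, but an edge condition depending on the data and on the true parameter forces an error of order at least $(\log|D|/|D|)^{1/2}$ on a square $D$.

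## 1. Introduction

Let $X$ be a Gibbsian field on $\mathbf Z^2$ whose potential depends on a parameter $\theta$, and suppose that only a sitewise function $Y$ of $X$ is observed, on a square $D$. The marginal law of $Y_D$ is rarely available, so one fixes a configuration outside $D$ and uses the conditional likelihood.

Younes [15, Theorem 3] proved that this choice does not affect the asymptotic information. He assumes Simon's condition (Simon [13]), which has the special feature of passing from the law of $X$ to the law of $X$ given $Y=y$. After his Corollary 2, he remarks that mixing of this conditional law might fail under weaker hypotheses.

Several later results suggest that less should be needed. Consistency of maximum likelihood requires no mixing (Comets–Gidas [4]). For hidden Markov chains, under the usual positivity assumptions, the information does not depend on the initial condition (Bickel–Ritov–Rydén [2], Douc–Moulines–Rydén [6]). The closest negative result is due to Rebeschini–van Handel [12]. They observe noisy products of neighbouring independent signs, and obtain a 1-dependent field whose conditional law has a phase transition. What remains undetermined there is a global sign, and Fisher information is not considered.

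We show here that the statistical conclusion itself can fail, at every value of the parameter, for fields which are 1-dependent. In an extreme case of Theorem 1, the exact likelihood carries almost none of the complete information, Younes' series (summed in Fejér's sense over squares) predicts about one half of it, and the likelihood given the true edge condition carries almost all of it. Theorem 2 shows that a data-dependent edge condition can also destroy the rate $|D|^{-1/2}$ of the estimator.

We use the observation scheme of [12] with clock variables in place of signs. This is group synchronization on a grid (Abbe et al. [1]), whose conditional law is a spin model on the Nishimori line (Garban–Spencer [10]). The parameter is the mean of the noise on horizontal edges. A change of this mean is absorbed by a tilt of the hidden spins, so the noisy differences say nothing about it. They do reveal the circulations of the noise modulo 1. Once the spins around $D$ are known, Stokes' formula expresses the total horizontal noise by means of the real circulations.

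The technical point is therefore to recover the integer parts of the circulations at all scales. This is an estimate of Kosterlitz–Thouless type. Such a phase is discussed on physical grounds for the disordered clock model by Vijay–Lee [14], and Garban–Sepúlveda [9] solve a related problem for the free field observed modulo 1. We prove the form that we need, borrowing four known ideas: neutral clusters of charges (Fröhlich–Spencer [8]), logarithmic test functions (McBryan–Spencer [11]), correction of clusters scale by scale (as in Bravyi–Haah [3]), and the tolerance of a bounded number of bad boxes at each scale (von Dreifus–Klein [7]).

Section 2 describes the model and Sect. 3 recovers the circulations. Section 4 treats the second derivative of the likelihood, and Sect. 5 the estimator. Section 6 contains some remarks on the scope of the results.

## 2. Random Fields

### 2.1. Generalities

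We write $|s|$ for the supremum norm on $\mathbf Z^2$, and orient the edges as $(s,s+e_1)$ and $(s,s+e_2)$. For a function $\phi$ on sites, $\nabla\phi(s,t)=\phi(t)-\phi(s)$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to counting measure.

A *model* consists of finite sets $F,G$, a map $b:F\to G$, and a homogeneous potential $(\lambda_C(\theta,\cdot))$ of bounded range on $F^{\mathbf Z^2}$. Our parameter space is the circle $\mathbf R/\mathbf Z$. The observed field is $Y_s=b(X_s)$.

Unless otherwise stated, $D=\{1,\dots,L\}^2$ and $L\to\infty$. An edge condition $x'\in F^{D^c}$ is *admissible* if $b(x'_s)=y_s$ for all $s\notin D$. The exact likelihood and the likelihood with edge condition are
$$\psi_\theta(y_D)=P_\theta(Y_D=y_D),\qquad \psi_\theta(y_D|x')=P_\theta(Y_D=y_D\mid X_{D^c}=x').$$

Our fields will have the following property.

**(M)** For every $\theta$, every finite $D$ and every $t\notin D$, changing the edge condition at $t$ leaves the conditional law of $(X_s:\ s\in D,\ |s-t|\ge2)$ unchanged.

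It implies that the Gibbs law $P_\theta$ is unique and 1-dependent. It is stronger than the complete analyticity of Dobrushin–Shlosman [5], which only requires the influence of $t$ to decay exponentially.

### 2.2. The Model

Let $\mathbf T_N=(N^{-1}\mathbf Z)/\mathbf Z$. We shall repeatedly use the identity
$$\frac1N\sum_{u\in\mathbf T_N}Q(u)=\int_0^1Q(u)\,du,\tag{1}$$
valid for trigonometric polynomials $Q$ of degree less than $N$. For $1\le n<N$, put
$$p_n(u)=\frac{(2+\cos2\pi u)^n}{N\int_0^1(2+\cos2\pi v)^n\,dv}.$$
By (1), $p_n(\cdot-\theta)$ is a positive probability on $\mathbf T_N$ for every real $\theta$.

Fix positive integers $n_1,\dots,n_4$ and let $N=2n_1+2n_2+n_3+n_4+2$. Take the following independent variables in $\mathbf T_N$:

- spins $\sigma_s$, uniformly distributed;
- noises $\varepsilon_e$, with law $p_{n_1}(\cdot-\theta)$ on horizontal edges and $p_{n_2}$ on vertical edges;
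- variables $u_s$ and $w_s$, with laws $p_{n_3}(\cdot-\theta)$ and $p_{n_4}(\cdot-\theta)$.

Put $z_e=\nabla\sigma(e)+\varepsilon_e$, and
$$X_s=(\sigma_s,\ z_{(s,s+e_1)},\ z_{(s,s+e_2)},\ u_s,\ w_s).$$
The map $b$ erases $\sigma_s$ and $w_s$, so that $Y=(z,u)$.

Write $(n_e,\theta_e)=(n_1,\theta)$ for horizontal $e$, and $(n_2,0)$ for vertical $e$. Then $X$ is Gibbsian for the nearest neighbour potential
$$\lambda_e=-\log p_{n_e}(z_e-\nabla\sigma(e)-\theta_e),\qquad \lambda_{\{s\}}=-\log p_{n_3}(u_s-\theta)-\log p_{n_4}(w_s-\theta),$$
which is finite and analytic in $\theta$.

**Lemma 1.** *Let $U$ have law $p_n(\cdot-\theta)$. Let $\xi$ be the representative of $U-\theta$ in $(-\frac12,\frac12]$, minus its mean. Put $g=-(\log p_n)'(U-\theta)$, $g'=-(\log p_n)''(U-\theta)$ and $\kappa=4\pi^2/3$. Then, with absolute constants,*
$$Eg=0,\qquad Eg^2=Eg'=\kappa n+O(1),\qquad Ee^{\lambda\xi}\le e^{C\lambda^2/n}\quad(\lambda\in\mathbf R),$$
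*and $g=\kappa n\xi+r$, where $Er=0$ and $Er^2\le C/n$.*

*Proof.* The identities $Eg=0$ and $Eg^2=Eg'$ follow by differentiating $\sum_up_n(u-\theta)=1$.

Let $\zeta$ be the uncentred representative. On $[-\frac12,\frac12]$ we have $p_n(u)\le C\sqrt n\,N^{-1}e^{-nu^2/C}$. Since $N>n$, summation gives $Ee^{n\zeta^2/C'}\le C'$. This yields the exponential bound and $E|\zeta|^j\le C_jn^{-j/2}$. Finally,
$$g=\frac{2\pi n\sin2\pi\zeta}{2+\cos2\pi\zeta}=\kappa n\zeta+O(n|\zeta|^3),\qquad g'=\kappa n+O(n\zeta^2).\qquad\square$$

We denote by $\xi_e,g_e,g'_e,r_e$ the variables associated with $U=\varepsilon_e$. The value of $Eg^2$ for the law with index $n_i$ is denoted by $v_i$; it is positive.

### 2.3. Uniqueness and Mixing

**Lemma 2.** *The model satisfies (M).*

*Proof.* Given $X_{D^c}=x'$, replace the variable $z_e$ by $\varepsilon_e$ on each edge starting in $D$. These $\varepsilon_e$ and the $\sigma_s,u_s,w_s$, $s\in D$, are then independent. They keep their original laws, except for the spins at the ends of edges entering $D$. The law of such a spin depends on $x'$ only at the starting points of those edges.

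Changing $x'_t$ thus affects only the laws of $\sigma_{t+e_1}$ and $\sigma_{t+e_2}$, and the values $z_e$ on edges ending at $t$. None of these enters $X_s$ when $|s-t|\ge2$. $\square$

### 2.4. Law of $Y$

**Lemma 3.** *The law of $z$ does not depend on $\theta$. Moreover, for every finitely supported real function $\phi$,*
$$E_\theta(\langle\nabla\phi,g\rangle\mid Y)=0.\tag{2}$$

*Proof.* The probability of a configuration of $z$ on a finite set $\mathcal E$ of edges is the average over the spins of
$$\prod_{e\in\mathcal E}p_{n_e}(z_e-\nabla\sigma(e)-\theta_e).$$
In each spin, this is a trigonometric polynomial of degree at most $2n_1+2n_2<N$. By (1), each average may be replaced by an integral over the circle. The probability is therefore unchanged when $\sigma$ is replaced by $\sigma+\phi$, for any real function $\phi$. Taking $\phi(s)=-\theta s_1$ proves the first assertion.

Differentiating in the direction of a finitely supported $\phi$ gives $E(\langle\nabla\phi,g\rangle\mid z_{\mathcal E})=0$, as soon as $\mathcal E$ contains the support of $\nabla\phi$. We let $\mathcal E$ increase, and use the independence of $u$ from $(\sigma,\varepsilon)$. $\square$

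## 3. Recovery of the Circulations

### 3.1. Statement

For a field $a$ on edges, $\operatorname{div}a(x)$ is the flow out of $x$ minus the flow into $x$. Thus $\langle f,\operatorname{div}a\rangle=-\langle\nabla f,a\rangle$.

**Proposition 1.** *There are absolute constants $\tau_0,\gamma>0$ with the following property. Let $(\xi_e)$ be independent centred variables with $|\xi_e|\le1$ and $Ee^{\lambda\xi_e}\le e^{\lambda^2\tau^2/2}$ for all $\lambda$, where $0<\tau\le\tau_0$. Put*
$$c=\operatorname{div}\xi,\qquad \ell_0=\lfloor e^{\gamma/\tau^2}\rfloor,\qquad \ell_{k+1}=\ell_k^{10}.$$
*For each $k\ge0$ there is a field $c_k$, which is a function of $c$ modulo 1, such that*
$$c_k=c+\operatorname{div}d_k+q_k.\tag{3}$$
*Here $P(q_k(x)\ne0)\le\ell_k^{-400}$ for all $x$, the field $d_k$ is bounded and centred, and for finitely supported $a$,*
$$Ee^{\langle a,d_k\rangle}\le e^{\|a\|^2/\ell_0}\quad\text{if }\|a\|_\infty\le\ell_k^{-7}.\tag{4}$$
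*Consequently, for every finitely supported $f$,*
$$E\operatorname{Var}(\langle f,c\rangle\mid c\bmod1)\le2\|\nabla f\|^2/\ell_0.\tag{5}$$

### 3.2. Proof

We take $\gamma=1/(32\cdot403)$. By decreasing $\tau_0$, we may assume that $\ell_0$ exceeds any given absolute constant. An edge is located at its starting point.

We regard integer fields as configurations of charges. To *move* a charge $j$ from $x$ to $x'$ means to send a flow $j$ first horizontally, then vertically; this flow has divergence $j(1_x-1_{x'})$. The *blocks of side $\ell$* are the sets $x+\{0,\dots,\ell-1\}^2$, $x\in\ell\mathbf Z^2$, and $x$ is the *corner* of its block. The *$r$-components* of a set are obtained by linking its points at distance at most $r$.

We construct $d_k=\delta_0+\dots+\delta_k$ inductively, with the following properties.

- **(H1)** $q_k$ is an integer field supported on $\ell_k\mathbf Z^2$, with $|q_k|\le\ell_k^3$ and $P(q_k(x)\ne0)\le\ell_k^{-400}$.
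- **(H2)** $\delta_k=\Phi_k-E\Phi_k$, where $|\Phi_k|\le\ell_k^3$ and $P(\Phi_k(e)\ne0)\le\ell_k^{-11}$.
- **(H3)** $q_k(x)$ and $\Phi_k(e)$ depend only on $\xi$ within distance $2\ell_k$ of $x$ and of $e$, respectively.

#### 3.2.1. First Step: (H2) and (H3), up to level $k$, imply (4)

For $j\le k$, divide the edges into $2(4\ell_j+1)^2$ classes, according to their direction and their location modulo $4\ell_j+1$. Within a class the $\delta_j(e)$ are independent.

Apply Hölder's inequality to all these classes, giving each class of level $j$ the exponent $A_j=2^{j+2}(4\ell_j+1)^2\le\ell_j^3$. The reciprocals of the exponents add up to at most 1. We have $|A_ja_e\delta_j(e)|\le1$ and $E\delta_j(e)^2\le\ell_j^{-5}$. Since
$$Ee^W\le e^{EW^2}\quad\text{for centred }W\text{ with }|W|\le1,\tag{6}$$
we obtain
$$\log Ee^{\langle a,d_k\rangle}\le\|a\|^2\sum_{j\le k}A_j\ell_j^{-5}\le\|a\|^2/\ell_0.$$

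#### 3.2.2. Second Step: Level 0

Let $\bar c$ be the representative of $c$ in $(-\frac12,\frac12]$, and $m=\bar c-c$. This is an integer field with $|m|\le4$ and
$$P(m(x)\ne0)\le2e^{-1/(32\tau^2)}\le2\ell_0^{-403}.$$
Move each charge to the corner of its block of side $\ell_0$. This gives $m=\operatorname{div}\Phi_0+q_0$. Put $c_0=\bar c-\operatorname{div}E\Phi_0$. Then (3) holds, and (H1)–(H3) follow by summing over a block.

#### 3.2.3. Third Step: The Tests

Suppose the construction done up to level $k$. Put
$$\ell=\ell_k,\quad\ell'=\ell^{10},\quad R=\ell^9,\quad J=250,\quad M=2J^2,\quad R_i=\ell^{8+i/M}\quad(0\le i\le M).$$
We may assume $R_{i+1}\ge2R_i$. For $i<M$, let $f_i(x)$ be 1 for $|x|\le R_i$, be 0 for $|x|\ge R_{i+1}$, and be affine in $\log|x|$ in between. With an absolute constant $C$,
$$\|\nabla f_i\|^2\le C/\log\ell,\qquad\|\nabla f_i\|_\infty\le C/(\ell^8\log\ell).$$
For a field $\mu$ on sites, define the tests $t_{x,i}(\mu)=\sum_{x'}f_i(x'-x)\mu(x')$. By (3),
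$$t_{x,i}(c_k)=t_{x,i}(q_k)+\omega_{x,i},\qquad\omega_{x,i}=t_{x,i}(\operatorname{div}(\xi+d_k)).$$

Take $\lambda=10^5\log\ell$. Then $2\lambda\|\nabla f_i\|_\infty\le\ell^{-7}$. The Cauchy–Schwarz inequality and (4) give
$$Ee^{\pm\lambda\omega_{x,i}}\le\exp\big(\lambda^2\|\nabla f_i\|^2(\tau^2+2/\ell_0)\big)\le\ell,$$
if $\tau_0$ is small enough. Therefore
$$P(|\omega_{x,i}|>1/10)\le\ell^{-9000}.\tag{7}$$

We shall also use a deterministic fact.

**(N)** *An integer field $\mu$ with at most $2J$ charged sites, and with $|t_{x,i}(\mu)|<1$ for all $x,i$, has total charge zero.*

Indeed, there are fewer than $M$ pairs of charged sites, so some interval $(R_i,R_{i+1}]$ contains none of their distances. Since $R_{i+1}\ge2R_i$, being at distance at most $R_i$ is then an equivalence relation on the charged sites. For charged $x$, the test $t_{x,i}(\mu)$ is the total charge of the class of $x$. It is an integer, hence zero.

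#### 3.2.4. Fourth Step: Construction of Level $k+1$

Call $x$ *marked* if $|t_{x,i}(c_k)|>1/10$ for some $i$. Let $K$ be a $2JR$-component of the marked sites, of diameter at most $4J^2R$. A *candidate* for $K$ is an integer field $\mu$ with at most $J$ charged sites, with $|\mu|\le\ell^3$, and such that
$$|t_{x,i}(\mu)-1_K(x)\,t_{x,i}(c_k)|\le1/5\quad\text{for all }x,i.$$
If candidates exist, take the first one in a fixed enumeration, and place its total charge at the lexicographically first site $x_K$ of $K$. Let $\nu$ be the field obtained by doing this for all such $K$. It is a function of $c_k$.

Now put $m=q_k-\nu$, and consider the $8J^2R$-components of its support. If a component has diameter at most $16J^3R$ and total charge zero, move all its charges to its first site, where they cancel. Move every other charge to the corner of its block of side $\ell'$. This gives
$$m=\operatorname{div}\Phi_{k+1}+q_{k+1}.$$
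We define $c_{k+1}=c_k-\nu-\operatorname{div}E\Phi_{k+1}$. This is a function of $c$ modulo 1, and it satisfies (3).

We have $|m|\le(J+1)\ell^3$, and no charge moves farther than $\ell'$. Hence $|q_{k+1}|$ and $|\Phi_{k+1}|$ are at most $(2\ell'+1)^2(J+1)\ell^3\le\ell'^3$.

The construction is a deterministic rule applied to the arrays $(q_k,\omega)$. Its output at a given place depends only on these arrays within distance $\ell'+32J^3R\le3\ell'/2$. This gives (H3) at level $k+1$.

#### 3.2.5. Fifth Step: The Probability of a Remaining Charge

We first show that *if $q_k$ has at most $J$ charged sites in all of $\mathbf Z^2$, and $|\omega|\le1/10$ everywhere, then $q_{k+1}=0$.*

Call *clusters* the $2R$-components of the support of $q_k$. They have diameter at most $2(J-1)R$. Say that $x$ is *attached* to a cluster if it is at distance less than $R$ from it. A site is attached to at most one cluster, and only that cluster contributes to its tests.

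Every marked site is attached to a cluster. The marked sites attached to the same cluster are within $2JR$ of each other, so they lie in one component $K$. As there are at most $J$ clusters, every $K$ has diameter at most $4J^2R$.

Let $q^K$ be the restriction of $q_k$ to the clusters attached to sites of $K$. We check that it is a candidate.

- If $x\in K$, then $t_{x,i}(q^K)=t_{x,i}(c_k)-\omega_{x,i}$.
- If $x\notin K$ is attached to a cluster of $q^K$, then $x$ is unmarked, so $|t_{x,i}(q^K)|\le1/5$.
- At all other sites the tests of $q^K$ vanish.

The chosen candidate $\mu$ therefore satisfies $|t_{x,i}(\mu-q^K)|\le2/5$. By (N), it has the same total charge as $q^K$. Likewise, a cluster with no marked site attached has all its tests bounded by $1/5$, and has total charge zero.

Thus $m$ is a sum of neutral pieces: the unmarked clusters and the fields $q^K-\nu(x_K)1_{x_K}$. Their supports are disjoint, and have diameter at most $4J^2R+4JR\le8J^2R$. Each $8J^2R$-component of the support of $m$ is therefore neutral. It has at most $2J$ sites, so its diameter is at most $16J^3R$. All charges cancel, as claimed.

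In the general case, let $B$ be the square of radius $2\ell'$ around the site or edge under consideration. It has at most $25\ell^{20}$ sites. The output at its centre is unchanged if we replace $(q_k,\omega)$ by zero outside $B$. By (7), we have $|\omega|\le1/10$ throughout $B$, except with probability at most $25M\ell^{-8980}$. Outside this exceptional event, two things hold.

First, $\Phi_{k+1}(e)\ne0$ requires a charge of $q_k$ in $B$. This has probability at most $25\ell^{-380}$, which proves (H2).

Second, $q_{k+1}(x)\ne0$ requires more than 250 charged sites in $B$. One of the 25 cosets of $5\ell\mathbf Z^2$ in $\ell\mathbf Z^2$ must then contain 11 of them. Within a coset the charges are independent, by (H3). Hence
$$P(q_{k+1}(x)\ne0)\le25M\ell^{-8980}+25(25\ell^{-380})^{11}\le\ell^{-4000}=\ell'^{-400}.$$
This proves (H1) and completes the induction.

#### 3.2.6. Last Step: Proof of (5)

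Expanding (4) at $a=0$ gives $E\langle a,d_k\rangle^2\le2\|a\|^2/\ell_0$ for all finitely supported $a$. Estimate the bounded variable $\langle f,c\rangle$ by $\langle f,c_k\rangle$, truncated to an interval containing the range of $\langle f,c\rangle$. When $q_k$ vanishes on the support of $f$, the error is at most $|\langle\nabla f,d_k\rangle|$. The probability of this event tends to 1 as $k\to\infty$, and (5) follows. $\square$

### 3.3. Application to the Model

Let $\operatorname{curl}\xi$ be the counterclockwise sum of $\xi$ around each unit square, or plaquette. It is a divergence on the dual lattice. For a function $f$ on plaquettes,
$$\langle f,\operatorname{curl}\xi\rangle=\langle\nabla^\perp f,\xi\rangle,$$
where $\nabla^\perp f(e)$ is the value of $f$ on the left of $e$ minus its value on the right.

From now on $n_1$ and $n_2$ are comparable to a large integer $n$. By Lemma 1, Proposition 1 applies with $\tau^2=C/n$, so that $1/\ell_0\le Ce^{-n/C}$. We use it in two situations, with $\theta$ fixed.

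*The whole plane.* Since $\operatorname{curl}z=\operatorname{curl}\varepsilon$ modulo 1, the field $\operatorname{curl}\xi$ modulo 1 is a function of $Y$. Hence
$$E\operatorname{Var}(\langle\nabla^\perp f,\xi\rangle\mid Y)\le Ce^{-n/C}\|\nabla^\perp f\|^2.\tag{8}$$

*A square with known boundary spins.* Let $\mathcal E$ be the set of edges with an endpoint in $D$, and $\mathcal E_h$ the set of its $L(L+1)$ horizontal edges. Let $\partial D$ be the set of their endpoints outside $D$, with those of the vertical edges of $\mathcal E$ included. Put
$$Z=\big((z_e)_{e\in\mathcal E},(\sigma_s)_{s\in\partial D}\big),\qquad G_D=\sum_{e\in\mathcal E_h}g_e,\qquad c=\operatorname{curl}(\xi1_{\mathcal E}).$$
In the signed sum of the $z_e$ over those sides of a plaquette which belong to $\mathcal E$, the spins in $D$ cancel. The remaining spins lie in $\partial D$. Thus $c$ modulo 1 is a function of $Z$.

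Fix a compactly supported Lipschitz function $\chi$ equal to 1 on $[0,1]^2$. On the plaquette with lower left corner $(i,j)$, put $f=j\chi(i/L,j/L)$. This function has bounded gradient and is supported on $O(L^2)$ plaquettes. Moreover, $\nabla^\perp f$ equals 1 on $\mathcal E_h$ and 0 on the rest of $\mathcal E$. Therefore
$$G_D=\kappa n_1\langle f,c\rangle+\sum_{e\in\mathcal E_h}r_e.\tag{9}$$
By (5) and Lemma 1,
$$E\operatorname{Var}(G_D\mid Z)\le CL^2(n^2e^{-n/C}+1/n)\le CL^2/n.\tag{10}$$

## 4. Second Derivative of the Likelihood

### 4.1. Notations

The observed informations per site are
$$I_D^{\rm ex}(\theta)=-\frac1{|D|}\frac{d^2}{d\theta^2}\log\psi_\theta(Y_D),\qquad I_D(\theta|x')=-\frac1{|D|}\frac{d^2}{d\theta^2}\log\psi_\theta(Y_D|x').$$
As in [15], let $\beta'_s$ be the derivative in $\theta$ of the sum of the $\lambda_C$ whose lexicographically largest site is $s$. Put $H_D=\sum_{s\in D}\beta'_s$, and
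$$V(\theta)=\sum_s\operatorname{Cov}_\theta(\beta'_0,\beta'_s),\qquad\Gamma(s)=\operatorname{Cov}_\theta\big(E_\theta(\beta'_0|Y),E_\theta(\beta'_s|Y)\big).$$
The number $V(\theta)$ is the information per site of the completely observed field.

Younes' theorem states that, if $\sum_{C\ni0}(|C|-1)\|\lambda_C\|_\infty<1$ at the true parameter $\theta$, then $I_D(\theta|x')$ converges almost surely to $\sum_s\Gamma(s)$ for any admissible edge conditions. In that case the series converges absolutely, and it is the limit of its Fejér sums
$$\Sigma_D(\theta)=\sum_s\frac{|D\cap(D+s)|}{|D|}\,\Gamma(s)=\frac1{|D|}\operatorname{Var}_\theta E_\theta(H_D|Y).$$

Under (M), boundary terms have variance $O(L)$. Up to $o(1)$, the numbers $EI_D^{\rm ex}$, $\Sigma_D$ and $EI_D(\theta|X_{D^c})$ are then the normalized variances of the conditional expectations of $H_D$ given $Y_D$, given $Y$, and given $(Y,X_{D^c})$. They are thus asymptotically in increasing order, between 0 and $V$. The theorem says that all values in this order can be approached.

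### 4.2. Theorem

**Theorem 1.** *Let $0\le\alpha_1\le\alpha_2\le\alpha_3\le1$ and $\eta>0$. There is a nearest neighbour model, analytic in $\theta$ and satisfying (M), in which the law of $Y$ determines $\theta$, and such that for every $\theta$, under $P_\theta$:*

*i) $I^{\rm ex}_D(\theta)$ converges almost surely to a number $I(\theta)>0$, and $|I(\theta)/V(\theta)-\alpha_1|\le\eta$.*

*ii) $\limsup|\Sigma_D(\theta)/V(\theta)-\alpha_2|\le\eta$, and $\sum_s|\Gamma(s)|=\infty$.*

*iii) For the admissible edge condition $x'=X_{D^c}$,*
$$\limsup E_\theta\big|I_D(\theta|x')/V(\theta)-\alpha_3\big|\le\eta.$$

### 4.3. Proof

We may assume $0<\alpha_1<\alpha_2<\alpha_3<1$. Let $W_1,W_2$ be independent with density $(1-\cos x)/(\pi x^2)$, and put
$$\Delta(\rho)=E\,\frac{\rho W_2^2}{W_1^2+\rho W_2^2}.$$
This function increases continuously from 0 to 1 on $(0,\infty)$. Choose $\rho$ with $\Delta(\rho)=(\alpha_2-\alpha_1)/(\alpha_3-\alpha_1)$, and take the model of Sect. 2.2 with
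$$n_1=\lceil(\alpha_3-\alpha_1)n\rceil,\quad n_2=\lceil\rho n_1\rceil,\quad n_3=\lceil\alpha_1n\rceil,\quad n_4=\lceil(1-\alpha_3)n\rceil.$$
The variable $-\beta'_s$ is the sum of the scores of $u_s$, of $w_s$, and of the horizontal noise ending at $s$. Hence
$$V=v_1+v_3+v_4=\kappa n+O(1).$$
The constants in the estimates below may depend on the $\alpha_i$, but not on $n$, $\theta$ or $L$.

#### 4.3.1. First Step: The Exact Likelihood

By Lemma 3, $\psi_\theta(Y_D)$ is a factor free of $\theta$ times $\prod_{s\in D}p_{n_3}(u_s-\theta)$. The law of large numbers gives $I_D^{\rm ex}\to v_3=\kappa\alpha_1n+O(1)$, which proves i) for large $n$.

By (1), $E_\theta e^{2\pi iu_s}$ is a positive multiple of $e^{2\pi i\theta}$. The law of $Y$ therefore determines $\theta$.

#### 4.3.2. Second Step: The Series

Give the square summable edge fields the norm $\|a\|_*^2=\sum_e\kappa n_ea_e^2$. Consider the closed subspaces generated by the fields $\nabla\phi$, and by the fields $(\kappa n_e)^{-1}\nabla^\perp f$, with $\phi$ and $f$ finitely supported.

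They are orthogonal, because the curl of a gradient vanishes. They also span the space. Indeed, let $a$ be orthogonal to both. Its Fourier transform is parallel to $(e^{ik_1}-1,e^{ik_2}-1)$, and orthogonal to this vector for the weights $n_1,n_2$, so it vanishes almost everywhere. Let $\Pi$ be the orthogonal projection on the second subspace.

We claim that
$$\operatorname{Var}E(\langle a,g\rangle\mid Y)=(1+O(1/n))\,\|\Pi a\|_*^2.\tag{11}$$
By continuity, it suffices to take $a=\nabla\phi+a'$ with $a'=(\kappa n_e)^{-1}\nabla^\perp f$. By (2), we may replace $a$ by $a'$ on the left. Lemma 1 gives
$$\operatorname{Var}\langle a',g\rangle=(1+O(1/n))\|a'\|_*^2,\qquad\langle a',g\rangle=\langle\nabla^\perp f,\xi\rangle+\langle a',r\rangle.$$
By (8) and the bound on $Er_e^2$, we have $E\operatorname{Var}(\langle a',g\rangle\mid Y)\le Cn^{-2}\|a'\|_*^2$. Subtracting proves (11).

Let $D$ now be any rectangle, and $a_D$ the indicator of the horizontal edges ending in $D$. The variables $u_s$ are observed, and the $w_s$ are independent of $Y$. Thus
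$$\Sigma_D=v_3+(1+O(1/n))\,\|\Pi a_D\|_*^2/|D|.$$
Computing the projection in Fourier variables gives
$$\frac{\|\Pi a_D\|_*^2}{|D|}=\kappa n_1\int_{[-\pi,\pi]^2}\frac{n_2\sin^2(k_2/2)}{n_1\sin^2(k_1/2)+n_2\sin^2(k_2/2)}\;\frac{|\widehat{1_D}(k)|^2}{|D|}\,\frac{dk}{4\pi^2}.$$
The measure in this integral is a product of two Fejér probability kernels. If $D$ has width $L$ and height $\lfloor AL\rfloor$, then under this measure $(Lk_1,ALk_2)$ converges in law to $(W_1,W_2)$. Every limit point of $\Sigma_D$ is therefore
$$v_3+\kappa n_1\,\Delta\!\left(\frac{n_2}{n_1A^2}\right)+O(1),\tag{12}$$
with an error uniform in $A$.

For $A=1$, this is $\kappa\alpha_2n+o(n)$, which proves the first part of ii). If $\Gamma$ were summable, $\Sigma_D$ would have the same limit for all $A$. For large $n$, this contradicts (12) with $A$ small and $A$ large.

#### 4.3.3. Third Step: The Likelihood with an Edge Condition

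An admissible $x'$ and the observations determine a value of $Z$. Let $\bar\psi_\theta$ be the law of $Z$. The conditional probability, given $x'$, of the $z_e$ on edges starting in $D$ is
$$\frac{\sum_{\sigma_D}\prod_{e\in\mathcal E}p_{n_e}(z_e-\nabla\sigma(e)-\theta_e)}{\sum_{\sigma_D}\prod_{e\text{ entering }D}p_{n_e}(z_e-\nabla\sigma(e)-\theta_e)}.$$
The numerator is a constant times $\bar\psi_\theta(Z)$. The denominator factorizes over sites. Only the corner $(1,1)$, which receives two entering edges, gives a factor depending on $\theta$. Up to a constant free of $\theta$, we thus have
$$\log\psi_\theta(Y_D|x')=\log\bar\psi_\theta(Z)+\sum_{s\in D}\log p_{n_3}(u_s-\theta)+B(\theta),\tag{13}$$
where, for fixed $n$, the function $B$ and its first two derivatives are bounded uniformly in $L$ and $x'$.

Since $Z$ is a function of $(\sigma,\varepsilon)$,
$$-\frac{d^2}{d\theta^2}\log\bar\psi_\theta(Z)=E_\theta\Big(\sum_{e\in\mathcal E_h}g'_e\,\Big|\,Z\Big)-\operatorname{Var}_\theta(G_D\mid Z).$$
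For $x'=X_{D^c}$, the variable $Z$ has law $\bar\psi_\theta$. The first term on the right, divided by $L^2$, then tends to $v_1$ in mean square. The second is controlled by (10). Hence
$$\limsup E\,|I_D(\theta|X_{D^c})-v_1-v_3|\le C/n.$$
Since $v_1+v_3=\kappa\alpha_3n+O(1)$, this proves iii) for large $n$. $\square$

## 5. Estimation of $\theta$

### 5.1. Theorem

Under Simon's condition, Corollary 1 of [15] shows that changing the admissible edge condition changes the score by $O(L)$. This is the order of the random fluctuations of the score. Under (M) alone, the edge can dominate the sampling error.

**Theorem 2.** *There are a nearest neighbour model, analytic in $\theta$ and satisfying (M), and a constant $c_*>0$, such that for every true parameter $\theta_*$:*

*i) The exact maximum likelihood estimator is consistent, and $|D|^{1/2}(\hat\theta-\theta_*)$ converges in law to a centred normal variable of variance $1/I(\theta_*)<\infty$.*

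*ii) With $P_{\theta_*}$-probability tending to 1, there is an admissible edge condition $x'$, depending on $Y$ and $\theta_*$, such that every maximizer $\tilde\theta$ of $\psi_\theta(Y_D|x')$ satisfies*
$$|\tilde\theta-\theta_*|\ge c_*\Big(\frac{\log|D|}{|D|}\Big)^{1/2}.$$

### 5.2. Proof

Take $n_1=n_2=n$ large and $n_3=n_4=1$. As in Sect. 4.3.1, the exact likelihood is that of the independent sample $(u_s)$. This is a smooth identifiable family on a finite set, with compact parameter space and positive information, so i) is classical.

We turn to ii). The constants $C$ are absolute, while the terms $o(1)$ and $O_P$ refer to $L\to\infty$ with $n$ fixed.

#### 5.2.1. First Step: Choice of the Edge Condition

Put $h_L=\delta\sqrt{\log L}/L$, with $\delta>0$ to be chosen, and $\theta_1=\theta_*+h_L$. Draw $(\sigma,z)$ with parameter $\theta_1$, and independently draw $u$ with parameter $\theta_*$. By Lemma 3, the field $Y=(z,u)$ has exactly its law under $P_{\theta_*}$.

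Outside $D$, complete $Y$ with these spins $\sigma_s$ and with arbitrary $w_s$. This gives an admissible $x'$, for which $Z$ has law $\bar\psi_{\theta_1}$. We shall show that, with probability tending to 1,
$$\sup_{|\theta-\theta_*|\le h_L/2}\psi_\theta(Y_D|x')<\psi_{\theta_1}(Y_D|x').\tag{14}$$
The existence of an admissible $x'$ satisfying (14) is an event depending only on $Y$, so this will prove ii).

#### 5.2.2. Second Step: The Likelihood of $Z$

In this step, the variables $g_e,g'_e,\xi_e,r_e$ and all expectations refer to $\theta_1$. For $h\in[-3h_L/2,-h_L/2]$,
$$\frac{\bar\psi_{\theta_1+h}(Z)}{\bar\psi_{\theta_1}(Z)}=E(\Lambda_h\mid Z),\qquad\Lambda_h=\prod_{e\in\mathcal E_h}\frac{p_n(\varepsilon_e-\theta_1-h)}{p_n(\varepsilon_e-\theta_1)}.$$
Let $\Lambda^*$ be the supremum of $\Lambda_h$ over this interval. Taylor's formula gives, uniformly,
$$\log\Lambda_h=hG_D-\frac{h^2}2\sum_{e\in\mathcal E_h}g'_e+o(1).$$
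Let $\Omega_1$ be the event $\sum_{\mathcal E_h}g'_e\ge\kappa nL^2/2$. By Hoeffding's inequality, its complement has exponentially small probability. Since $h_L^2L^2=\delta^2\log L$, we have
$$\log\Lambda^*\le2h_L|G_D|-\frac{\kappa n}{16}\delta^2\log L+o(1)\quad\text{on }\Omega_1.\tag{15}$$
In all cases $\log\Lambda^*\le2h_L|G_D|+Cn\delta^2\log L$. By (6), it follows that
$$E(\Lambda^*)^2\le2L^{Cn\delta^2}.\tag{16}$$

Apply Proposition 1 to the field $c$ of (9), with the largest $k$ such that $\ell_k\le L^{1/8}$. Then $\ell_k\ge L^{1/80}$. The event $\Omega_2$ that $q_k$ vanishes on the support of $f$ therefore has probability at least $1-CL^{-3}$. On $\Omega_2$, (3) and (9) give $G_D=T+W$, where
$$T=\kappa n\langle f,c_k\rangle,\qquad W=\kappa n\langle\nabla f,d_k\rangle+\sum_{e\in\mathcal E_h}r_e.$$
Here $\nabla f$ is the gradient on the dual lattice, and $T$ is a function of $Z$. Both $G_D$ and $W$ have standard deviation $O(L)$, so $T=O_P(L)$.

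For large $L$ we have $4h_L\kappa n\|\nabla f\|_\infty\le\ell_k^{-7}$. By the Cauchy–Schwarz inequality, (4) and (6),
$$Ee^{2h_L|W|}\le2\exp\big(C\delta^2(n^2/\ell_0+1/n)\log L\big)\le2L^{C\delta^2/n}.$$
With (15) and Markov's inequality, this gives
$$E(\Lambda^*1_{\Omega_1\cap\Omega_2}\mid Z)\le\exp\Big(-\Big(\frac{\kappa n}{16}-\frac Cn\Big)\delta^2\log L+O_P(\sqrt{\log L})\Big).$$

Choose $\delta$, depending only on $n$, so that $\kappa n\delta^2\le1$ and the exponent in (16) is at most 1. By the Cauchy–Schwarz inequality, the complement of $\Omega_1\cap\Omega_2$ then contributes $O_P(L^{-1})$ to $E(\Lambda^*\mid Z)$. For large $n$ we conclude that, with probability tending to 1,
$$\sup_{|\theta-\theta_*|\le h_L/2}\log\frac{\bar\psi_\theta(Z)}{\bar\psi_{\theta_1}(Z)}\le-\frac{\kappa n}{20}\,\delta^2\log L.\tag{17}$$

#### 5.2.3. Third Step: Conclusion

The function $\sum_{s\in D}\log p_1(u_s-\theta)$ has derivative $O_P(L)$ at $\theta_*$, and second derivative bounded by $CL^2$. Its oscillation on $|\theta-\theta_*|\le h_L$ is therefore at most
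$$C\delta^2\log L+O_P(\sqrt{\log L}).$$
Fix $n$ so large that $\kappa n/20$ exceeds this absolute constant $C$. Then (13) and (17) give (14). $\square$

## 6. Extensions and Remarks

1. In our model the $\beta'_s$ are independent, so $\Gamma(s)=-E\operatorname{Cov}(\beta'_0,\beta'_s\mid Y)$ for $s\ne0$. By Theorem 1 ii), these conditional covariances are not summable, even after averaging over the observations. Corollary 2 of [15] thus fails under (M), at every parameter value, and not only for exceptional $y$. By (12), the value assigned to the series depends on the shape of the window, as the susceptibility of a dielectric sample does.

2. Our family is not exponential. However, the exponential model with potential $\lambda(\theta_*)+(\theta-\theta_*)\lambda'(\theta_*)$ has the same law and the same $\beta'_s$ at $\theta_*$. With the true edge condition, the second derivatives of the two log-likelihoods at $\theta_*$ differ by $E(\Lambda''\mid x')-E(\Lambda''\mid Y,x')$, where $\Lambda$ is the energy in $D$. This difference is $O(L)$ in mean. Parts ii) and iii) of Theorem 1 therefore hold at $\theta_*$ for an exponential model too.

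3. The edge conditions used here depend on the realization, as Younes' theorem allows. We have not determined what happens when the hidden boundary values are fixed in advance, nor whether the lower bound in Theorem 2 is the worst possible. We also leave open whether Dobrushin's original single-site condition, which lies between Simon's condition and complete analyticity, is enough for Younes' conclusion at the true parameter.

## References

1. Abbe, E., Massoulié, L., Montanari, A., Sly, A., Srivastava, N.: Group synchronization on grids. Math. Stat. Learn. **1**, 227–256 (2018)
2. Bickel, P.J., Ritov, Y., Rydén, T.: Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. Ann. Stat. **26**, 1614–1635 (1998)
3. Bravyi, S., Haah, J.: Quantum self-correction in the 3D cubic code model. Phys. Rev. Lett. **111**, 200501 (2013)
4. Comets, F., Gidas, B.: Parameter estimation for Gibbs distributions from partially observed data. Ann. Appl. Probab. **2**, 142–170 (1992)
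5. Dobrushin, R.L., Shlosman, S.B.: Completely analytical interactions: constructive description. J. Stat. Phys. **46**, 983–1014 (1987)
6. Douc, R., Moulines, E., Rydén, T.: Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. Ann. Stat. **32**, 2254–2304 (2004)
7. von Dreifus, H., Klein, A.: A new proof of localization in the Anderson tight binding model. Commun. Math. Phys. **124**, 285–299 (1989)
8. Fröhlich, J., Spencer, T.: The Kosterlitz–Thouless transition in two-dimensional abelian spin systems and the Coulomb gas. Commun. Math. Phys. **81**, 527–602 (1981)
9. Garban, C., Sepúlveda, A.: Statistical reconstruction of the Gaussian free field and KT transition. arXiv:2002.12284
10. Garban, C., Spencer, T.: Continuous symmetry breaking along the Nishimori line. arXiv:2109.01617
11. McBryan, O.A., Spencer, T.: On the decay of correlations in SO(n)-symmetric ferromagnets. Commun. Math. Phys. **53**, 299–302 (1977)
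12. Rebeschini, P., van Handel, R.: Phase transitions in nonlinear filtering. Electron. J. Probab. **20** (2015); arXiv:1401.6450
13. Simon, B.: A remark on Dobrushin's uniqueness theorem. Commun. Math. Phys. **68**, 183–185 (1979)
14. Vijay, A., Lee, J.Y.: Information critical phases under decoherence. arXiv:2512.22121
15. Younes, L.: Parametric inference for imperfectly observed Gibbsian fields. Probab. Th. Rel. Fields **82**, 625–645 (1989)
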